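# Proper Losses Cannot Calibrate Linear Classifiers on Test Data, but Focal Loss Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proper losses reward honest probabilities, yet classifiers trained with them tend to be overconfident on test data, and the improper focal loss often does better. The usual explanation assumes that the generalization gap inflates confidence. We prove this for unregularized linear classifiers with $d$ features and $n$ training instances. Our first contribution is an impossibility theorem that needs neither Gaussian features nor a correct model. For two overlapping log-concave classes, every smooth convex proper loss yields an overconfident classifier with calibration error at least of order $d/n$, as soon as $d$ is slightly larger than $\sqrt n$. The error bound extends to nondegenerate minima of non-convex proper losses when $d/n$ is below a constant. Secondly, in a symmetric model with three or more classes, we show that cross-entropy exaggerates every pairwise log-odds. For Gaussian classes, the error is exactly a temperature above one. Thirdly, for two Gaussian classes, we prove that focal loss can cancel the error exactly.

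## 1 Introduction

A classifier is calibrated if its predicted probabilities agree with the class frequencies on new data. Classifiers trained with cross-entropy are commonly overconfident. The standard remedy is temperature scaling, which divides the logits by a fitted number $T$, typically above one [13].

Cross-entropy is proper: its expected value is minimized by the true class probabilities. Focal loss [18] is improper, but it often gives better test calibration [20]. Its minimizer is linked to the true probabilities by a known transformation [8]. Komisarenko and Kull [16] write focal loss as a proper loss applied after a confidence-raising map. They argue that generalization acts like a temperature, whatever the loss, and that this map compensates for it. The premise of their argument is supported by experiments only. It leaves open whether improperness is necessary, or whether some better proper loss would be calibrated on test data.

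Earlier theory addresses this question in special models. The need to shrink fitted regression predictions goes back at least to Copas [10]. Exact limits for $d/n\to\kappa$ are known for Gaussian features [4, 23] and Gaussian mixtures [19], and such limits have been used to compute and correct calibration curves [9, 17]. They take the form of implicit equations, from which the sign of the error cannot be read off.

The closest result is by Bai, Mei, Wang and Xiong [5]. They prove overconfidence for two classes, Gaussian features, a correctly specified link with its matching convex loss, and sufficiently small $\kappa$. They also find links that are underconfident at some probability levels, and they leave a finite-sample result open.

We make three contributions:

- We show that properness forces miscalibration on test data for log-concave classes, which may be imbalanced, differently shaped and badly modelled by the classifier. The result is non-asymptotic. For convex losses it holds up to the point where the training data become separable (Theorem 2). For non-convex losses, such as the Brier score, it holds for $d/n$ below a constant (Theorem 3).
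- We prove overconfidence of multiclass cross-entropy at every non-uniform prediction in a symmetric model, with no smallness condition on $\kappa$ (Theorem 4).
- We show that a calibrated convex loss must contain a confidence-raising map, and that focal loss attains perfect calibration for two Gaussian classes (Section 4).

## 2 Proper losses and overconfidence

Let $y\in\{\pm1\}$ be the label, $x\in\mathbb R^d$ the features, and $f(x)$ an affine score. We write $\|f\|^2=\mathbb E f(x)^2$, $\sigma(t)=1/(1+e^{-t})$ and $t^\pm=\max(\pm t,0)$.

A loss is a pair of functions $\ell_\pm$ of the margin $yf(x)$, with slopes $r_y=-\ell_y'$. Training minimizes $F(f)=\sum_{i\le n}\ell_{y_i}(y_if(x_i))$ on an i.i.d. sample. The test risk is $L(f)=\mathbb E\,\ell_y(yf(x))$. We call the loss

- *smooth* if $r_y>0$ and $r_y,r_y',r_y''$ are continuous and bounded;
- *convex* if, in addition, $r_y'<0$ and $r_y(+\infty)=0$.

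The conditional risk $p\,\ell_+(t)+(1-p)\ell_-(-t)$ is stationary at $t$ exactly when $p=\psi(t)$, where
$$\psi(t)=\frac{r_-(-t)}{\omega(t)},\qquad \omega(t)=r_+(t)+r_-(-t).$$
Hence, if the loss is proper as a function of the reported probability, the classifier reports $\psi(f(x))$ [22].

Cross-entropy is convex with $\psi=\sigma$, and all the losses studied in [5] are convex. The Brier score of a sigmoid output is smooth and non-convex, again with $\psi=\sigma$. Focal loss, $\ell_\pm(z)=-\sigma(-z)^\gamma\log\sigma(z)$, is smooth and non-convex in the logit. A model trained with it reports $\sigma(f)$, and the map $\sigma(t)\mapsto\psi(t)$ is the focal calibration map of [16].

Let $\eta(f)=\mathbb P(y=1\mid f(x))$ on test data. The calibration error of the proper prediction is
$$\operatorname{Cal}(f)=\big(\mathbb E[(\psi(f)-\eta(f))^2]\big)^{1/2}.$$
To measure its direction, we stretch the scores around a *pivot* $t_0$:
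$$D(f,t_0)=\frac{d}{d\theta}L\big(t_0+\theta(f-t_0)\big)\Big|_{\theta=1}=\mathbb E\big[\omega(f)(f-t_0)(\psi(f)-\eta(f))\big].\tag{1}$$
A positive $D$ means that the predictions are, on weighted average, too high above the pivot and too low below it. For $t_0=0$, it means that raising the temperature lowers the test loss. By Cauchy–Schwarz,
$$D(f,t_0)\le \sup\omega\cdot\|f-t_0\|\operatorname{Cal}(f).\tag{2}$$

## 3 Overconfidence of proper losses

### 3.1 Motivation

Consider one training instance, and let $u$ be the margin it would receive if it were left out of training. Including it pulls the model towards it, and its margin becomes approximately the solution of
$$z=u+\lambda\, r(z),$$
with $\lambda$ of order $d/n$. Thus $u$ is a test margin and $z$ is a training margin.

Training makes the scale of the logits optimal for $z$, which gives $\mathbb E[z\,r(z)]=0$. Overconfidence is the statement $\mathbb E[u\,r(u)]<0$. It does not follow from $z>u$, because $t\,r(t)$ is not monotone. The following inequality closes this gap for every $\lambda$.

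**Proposition 1.** *Let $r>0$ be bounded, continuous and nonincreasing. Let $u$ be a log-concave random variable, let $\lambda>0$, and let $z=u+\lambda r(z)$. Then, for some $\theta\in[0,1]$,*
$$\mathbb E[z\,r(z)]\ \ge\ \frac\lambda2\,\mathbb E[r(z)^2]+\theta\,\mathbb E[u\,r(u)].$$

*Proof.* See Appendix A.1. ∎

### 3.2 Overconfidence in the binary case

**Assumption A.** Given $y$, the features have a log-concave density on $\mathbb R^d$. There is $\varepsilon>0$ such that every affine $f$ satisfies $\mathbb P(yf\le0)\ge\varepsilon$, and $\mathbb E[f^2\mid y]\ge\varepsilon\|f\|^2$ for both classes.

The two inequalities say that the classes overlap and that neither is degenerate relative to the other. In this subsection, positive constants depend only on the loss and on $\varepsilon$. Put
$$\delta_{n,d}=C(\log n)^C\Big(\frac n{d^2}+\frac1{\sqrt d}\Big).$$
This tends to zero once $d$ exceeds $\sqrt n$ by a large enough power of $\log n$.

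**Theorem 2.** *Let the loss be convex, let Assumption A hold, and let $d\le 2n/3$. With probability at least $1-\delta_{n,d}$, if $F$ has a minimizer $\hat f$, then there is a pivot $t_0$ with*
$$D(\hat f,t_0)\ge c\,\frac dn\max(1,\|\hat f-t_0\|),\qquad\text{and}\qquad \operatorname{Cal}(\hat f)\ge c\,\frac dn.$$
*For scores without an intercept, the same holds with $t_0=0$ under the following assumptions in place of A: $\ell_+=\ell_-$, the vector $yx$ has a log-concave density, and $\mathbb P(yf\le0)\ge\varepsilon$ for every linear $f$.*

*Proof.* We find a pivot around which the scale of the training scores is optimal in each class separately, and then apply Proposition 1 to each class. The full proof is in Appendix A.3. ∎

The remaining cases are more extreme. For $d>2n/3$, the sample is separable with probability $1-e^{-cn}$ [24]. Whenever no minimizer exists, minimizing sequences diverge, and Step 1 of the proof gives $D(f,0)\to\infty$ along them.

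The theorem also covers the links of [5] that are underconfident at some levels. They too are overconfident in the sense of (1). Next we drop convexity.

**Theorem 3.** *Let the loss be smooth and let Assumption A hold. Let $f^*$ be a stationary point of $L$ with $\|f^*\|\le1/\varepsilon$ and $\nabla^2L(f^*)[f,f]\ge\varepsilon\|f\|^2$ for all affine $f$. There are $\kappa_0,\delta,c>0$ such that, for $d\le\kappa_0n$, the following holds with probability at least $1-\delta_{n,d}$. The empirical risk has exactly one stationary point $\hat f$ with $\|\hat f-f^*\|\le\delta$, this point is a local minimizer, and*
$$\operatorname{Cal}(\hat f)\ge c\,d/n .$$
*If $\operatorname{Cal}(f^*)=0$, then also $D(\hat f,t_0)\ge c\,d/n$ for some pivot $t_0$.*

*Proof.* See Appendix A.4. The pivot now minimizes a weighted sum of the reciprocals of the two class densities. ∎

### 3.3 Overconfidence in the multiclass case

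Fix $K\ge3$. Logits lie in $E=\{v\in\mathbb R^K:\sum_jv_j=0\}$, and $p(v)$ denotes the softmax. Up to an invertible linear map, the features are $x=(s,x')$, where $s\in E$ and $x'$ is standard Gaussian and independent of $(s,y)$. The pair $(s,y)$ has joint density
$$e^{s_y}\,b(s),\qquad b\text{ log-concave and invariant under permutations.}$$
Thus $s$ is the vector of true logits.

A Gaussian $b$ gives Gaussian classes with a common covariance and equidistant means. Dividing it by $\sum_je^{s_j}$ gives Gaussian features with softmax labels.

Let $\hat W=(M,V)$ minimize the training cross-entropy of the logits $Ms+Vx'\in E$. We set $\|\hat W\|=\infty$ if there is no minimizer.

**Theorem 4.** *Let $d/n\to\kappa\in(0,2/3]$. There are $\alpha>1$ and $\tau>0$ such that, for every $\delta>0$, with probability tending to one,*
$$\|\hat W\|>1/\delta\qquad\text{or}\qquad\|M-\alpha I\|+\|VV^\top-\tau^2I\|\le\delta .$$
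*Let $u=\alpha s+\tau g$ be the limiting test logits, with $g$ standard Gaussian on $E$. Whenever $u_i>u_j$,*
$$0\le\log\frac{\mathbb P(y=i\mid u)}{\mathbb P(y=j\mid u)}\le\frac{u_i-u_j}{\alpha}.\tag{3}$$
*If $b(s)\propto e^{-|s|^2/(2\nu^2)}$, then $\mathbb P(y=\cdot\mid u)=p(u/T)$ with $T=\alpha+\tau^2/(\alpha\nu^2)>1$.*

*Proof.* See Appendix A.5. Limit equations of this type are known [4, 19]. The new part is the inequality $\alpha>1$ and its consequence for calibration. ∎

In the first alternative, the test cross-entropy is at least $c\|\hat W\|$, whereas that of a calibrated classifier is at most $\log K$.

In the second alternative, (3) bounds the accuracy of the predicted class by $\max_jp_j(u/\alpha)$. The classifier is therefore overconfident at every $u\ne0$, and it stays so after scaling with any temperature below $\alpha$. For two classes, a related bound between the logit scale and the fitted temperature is obtained in [1] under a probit approximation.

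## 4 Implications for improper losses

### 4.1 A confidence-raising map is necessary

Suppose that a model is trained as in Theorem 2 but reports $q(\hat f)$ for a strictly increasing function $q$. If these reports are calibrated on test data, then $\eta=q$, and (1) gives
$$\mathbb E\big[\omega(\hat f)(\hat f-t_0)(\psi(\hat f)-q(\hat f))\big]\ge c\,d/n .$$
The loss must therefore be improper, and its calibration map $q\mapsto\psi$ must on average push predictions away from the pivot. In this setting, the structure that [16] finds in focal loss is a necessary condition for test calibration.

### 4.2 Exact calibration with focal loss

Let $y$ be uniform and $x\mid y\sim N(y\mu,\Sigma)$, with $\mu^\top\Sigma^{-1}\mu>0$ fixed. The model reports $\sigma(w\cdot x)$.

**Theorem 5.** *Let $n^{0.51}\le d\le2n/3$. With probability tending to one, if the training set is not linearly separable, then the following statements hold.*

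1. *The cross-entropy minimizer is overconfident at every confidence level above $1/2$.*
2. *For some $\gamma>0$, the focal training risk has a stationary point $w\neq0$ that is perfectly calibrated: $\mathbb P(y=1\mid w\cdot x)=\sigma(w\cdot x)$.*
3. *If $d\le\kappa_0n$, for a constant $\kappa_0>0$ depending only on $\mu^\top\Sigma^{-1}\mu$, this point can be taken to be the unique global minimizer.*

*Proof.* See Appendix A.6. ∎

## 5 Discussion and conclusions

For linear classifiers and two log-concave classes, test miscalibration is not specific to cross-entropy. It affects every smooth convex proper loss and, when $d/n$ is small, every nondegenerate minimum of a smooth non-convex one. For symmetric Gaussian classes, the account of [16] is exact: generalization acts as a temperature, and in the binary case a suitable focal parameter cancels it.

The results have several limits. They do not cover learned representations or weight decay. The multiclass theorem needs cross-entropy, symmetric classes and a correct model. The parameter $\gamma$ in Theorem 5 depends on the sample and on the distribution, so in practice it must still be tuned. For non-convex losses at large $d/n$, the behaviour of the global minimizer remains open.

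## References

[1] N. Abe, G. Kumoi. What does a fitted temperature measure? arXiv:2612.36237, 2026.

[2] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.

[3] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.*, 2011.

[4] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

[5] Y. Bai, S. Mei, H. Wang, C. Xiong. Don't just blame over-parametrization for over-confidence. *ICML*, 2021.

[6] F. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.*, 1960.

[7] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

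[8] N. Charoenphakdee, J. Vongkulbhisal, N. Chairatanakul, M. Sugiyama. On focal loss for class-posterior probability estimation. *CVPR*, 2021.

[9] L. Clarté, B. Loureiro, F. Krzakala, L. Zdeborová. Theoretical characterization of uncertainty in high-dimensional linear classification. arXiv:2202.03295, 2022.

[10] J. Copas. Regression, prediction and shrinkage. *J. R. Stat. Soc. B*, 1983.

[11] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*, 2018.

[12] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[13] C. Guo, G. Pleiss, Y. Sun, K. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

[14] M. Hollander, F. Proschan, J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.*, 1977.

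[15] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.

[16] V. Komisarenko, M. Kull. Improving calibration by relating focal loss, temperature scaling, and properness. *ECAI*, 2024.

[17] Y. Li, P. Sur. Optimal and provable calibration in high-dimensional binary classification. arXiv:2502.15131, 2025.

[18] T.-Y. Lin, P. Goyal, R. Girshick, K. He, P. Dollár. Focal loss for dense object detection. *ICCV*, 2017.

[19] B. Loureiro et al. Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high-dimensions. *NeurIPS*, 2021.

[20] J. Mukhoti et al. Calibrating deep neural networks using focal loss. *NeurIPS*, 2020.

[21] G. Paouris. Concentration of mass on convex bodies. *Geom. Funct. Anal.*, 2006.

[22] M. Reid, R. Williamson. Composite binary losses. *JMLR*, 2010.

[23] P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.

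[24] U. Wagner, E. Welzl. A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.*, 2001.

## A Supplementary Material

### A.1 Training and test margins under log-concavity

**Proof of Proposition 1.** Since $r$ is nonincreasing, $t<r(z)$ holds if and only if $t<r(u+\lambda t)$. Therefore
$$z\,r(z)-\frac\lambda2r(z)^2=\int_0^{r(z)}(u+\lambda t)\,dt=I_+-I_-,$$
where
$$I_\pm=\int_0^\infty(u+\lambda t)^\pm\,\mathbf 1\{t<r(u+\lambda t)\}\,dt .$$
Clearly $I_+\ge0$ and $I_-\le u^-r(u)$. This settles the case $u\ge0$ a.s. with $\theta=0$, and the case $u\le0$ a.s. with $\theta=1$.

Otherwise $u$ has a density $\rho$ that is positive and continuous near $0$. Substituting $v=u+\lambda t$ gives
$$\mathbb EI_\pm=\int v^\pm\int_0^{r(v)}\rho(v-\lambda t)\,dt\,dv .$$
By log-concavity, $\rho(v-\lambda t)\rho(0)\ge\rho(v)\rho(-\lambda t)$ for $v>0$, and the reverse inequality holds for $v<0$. With $A(s)=\int_0^s\rho(-\lambda t)/\rho(0)\,dt$, we obtain
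$$\mathbb EI_+\ge\mathbb E[u^+A(r(u))],\qquad \mathbb EI_-\le\mathbb E[u^-A(r(u))].$$

Let $\theta=\min\{1,A(r(0))/r(0)\}$ and $B(s)=A(s)-\theta s$. The set $\{t\ge0:\rho(-\lambda t)\ge\theta\rho(0)\}$ is an interval containing $0$, so $B$ is first nondecreasing and then nonincreasing. Since $B(0)=0\le B(r(0))$, we have $B\ge0$ on $[0,r(0)]$. Hence $\mathbb EI_+\ge\theta\,\mathbb E[u^+r(u)]$.

It remains to show that $\mathbb EI_-\le\theta\,\mathbb E[u^-r(u)]$. For $\theta=1$, this is the pointwise bound above. For $\theta<1$, the function $B$ is positive just after $0$ and vanishes at $r(0)$. It is therefore nonpositive on $[r(0),\infty)$, which gives the bound. ∎

### A.2 Leaving one instance out

We use the leave-one-out method [11, 23] in a form that serves all the theorems. Treat the intercept as a constant feature and make a linear change of coordinates. Then $x\mid y$ is log-concave, possibly degenerate, with $cI\preceq\mathbb E[xx^\top\mid y]\preceq CI$. We may assume that $n$ is large and $\sqrt n\le d\le0.7n$.

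We write "w.o.p." for "with probability $1-O(n^{-A})$ for every $A$". The notation $\tilde O$ hides powers of $\log n$. We use four known facts.

- **(F1)** For unit $a$, we have $\mathbb P(|a\cdot x|>t)\le Ce^{-ct}$ and $\mathbb P(|a\cdot x|\le t)\le Ct$ [12, 7].
- **(F2)** W.o.p., $\max_i|x_i|\le C\sqrt d$, and every set $S$ of $m$ indices satisfies $\|\sum_{i\in S}x_ix_i^\top\|\le C(d+m\log^2(2n/m))$ [21, 2].
- **(F3)** For a fixed bounded function $\phi$, w.o.p. $\frac1n\sum_i\phi(x_i,y_i)x_ix_i^\top$ is within $C\sqrt{d/n}$ of its mean in operator norm [3].
- **(F4)** For smooth $h$, $\operatorname{Var}(h(x)\mid y)\le C\log d\;\mathbb E[|\nabla h|^2\mid y]$ [15].

Call a sample *regular* if (F2) holds and $\sum_{i\in S}x_ix_i^\top\succeq cnI$ whenever $|S|\ge3n/4$.

The sample is regular w.o.p. Indeed, (F1) gives $\mathbb Ee^{-(a\cdot x)^2/t^2}\le Ct$, and so, for small $t$,
$$\mathbb P\Big(\sum_{i\in S}(a\cdot x_i)^2\le4t^2n\Big)\le e^{4n}(Ct)^{3n/4}.$$
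Take a union bound over the $2^n$ sets and over a $ct$-net of the sphere with at most $(C/t)^{0.7n}$ points. For a small constant $t$, the total is at most $e^{-n}$. By (F2), the lower bound extends from the net to the sphere.

Now let $W$ be a $k\times d$ matrix with $k$ fixed, and let $X_i$ be the map $W\mapsto Wx_i$. Let $F(W)=\sum_i\mathcal L_{y_i}(X_iW)$, where each $\mathcal L_y\in C^3(\mathbb R^k)$ has a positive definite Hessian and bounded derivatives of orders one to three. Let $\check F$ omit instance $n$. Write $\hat W,\check W$ for the minimizers and $\hat H,\check H$ for the Hessians at these points.

On a regular sample, for each fixed $R$,
$$c_Rn I\preceq\nabla^2\check F(W)\preceq\nabla^2F(W)\preceq CnI\qquad(\|W\|\le R).\tag{4}$$
This holds because, by (F2), all but $n/8$ of the logits $X_iW$ are bounded by $CR$.

**Lemma 6.** *Fix $R$. W.o.p., if one of $\hat W,\check W$ exists and has norm at most $R$, then both exist, and $\Delta=\hat W-\check W$ and $r=-\nabla\mathcal L_{y_n}(X_n\hat W)$ satisfy*
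$$\|\Delta\|+\max_{j<n}|X_j\Delta|+|X_n\Delta-X_n\check H^{-1}X_n^\top r|=\tilde O(\sqrt d/n).$$
*Under the same condition, for any given $A$ determined by the first $n-1$ instances, w.o.p. $\langle A,\Delta\rangle=\tilde O(\|A\|/n)$.*

*Proof.* The gradients of $F$ and $\check F$ differ by at most $C\sqrt d$. By (4), both minimizers exist and $\|\Delta\|\le C\sqrt d/n$.

Put $\tilde\Delta=\check H^{-1}X_n^\top r$. For $j<n$, the entries of $X_j\check H^{-1}X_n^\top$ are linear forms in $x_n$, with coefficients that are independent of $x_n$ and have norm $O(\sqrt d/n)$. By (F1), w.o.p. $\max_{j<n}|X_j\tilde\Delta|=\tilde O(\sqrt d/n)$. In the same way, $\langle A,\tilde\Delta\rangle=\tilde O(\|A\|/n)$.

Taylor's formula gives
$$\nabla\check F(\check W+\tilde\Delta)=X_n^\top r+\sum_{j<n}X_j^\top \epsilon_j,\qquad|\epsilon_j|\le C|X_j\tilde\Delta|^2.$$
By (F2), the sum has norm at most $Cn\max_j|\epsilon_j|=\tilde O(d/n)$. Since $\nabla\check F(\hat W)=X_n^\top r$, (4) gives $\|\Delta-\tilde\Delta\|=\tilde O(d/n^2)$. All the claims follow. ∎

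### A.3 Overconfidence of convex losses

**Proof of Theorem 2.** Normalize $\mathbb E xx^\top=I$ and identify $f$ with its coefficient vector.

**Step 1: large scores.** Let $u=yf(x)$. By Assumption A and (F1), $\mathbb Eu^-\ge c\|f\|$. For every $A>0$,
$$D(f,0)=-\mathbb E[u\,r_y(u)]\ge c\|f\|-CA-\max_yr_y(A)\,\|f\|.$$
Since $r_y(\infty)=0$, there is a constant $R\geq1$ such that $D(f,0)\ge c\|f\|$ whenever $\|f\|\ge R$. It remains to treat the case $\|\hat f\|\le R$.

**Step 2: the pivot.** Let $z_i=y_i\hat f(x_i)$, $r_i=r_{y_i}(z_i)$ and
$$\hat t=\sum_ir_i\hat f(x_i)\Big/\sum_ir_i .$$
By definition, $\sum_ir_i(\hat f(x_i)-\hat t)=0$. By stationarity in the direction $\hat f-\hat t$, also $\sum_iy_ir_i(\hat f(x_i)-\hat t)=0$. Hence, for each class $y$ separately,
$$\sum_{i:\,y_i=y}r_y(z_i)(z_i-y\hat t)=0.\tag{5}$$

Define $\check t$ in the same way from $\check f$ and the first $n-1$ instances. On regular samples with bounded minimizers, both pivots are bounded, since their denominators are at least $cn$.

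We claim that in this case $\hat t-\check t=\tilde O(1/n)$ w.o.p. After division by $n$, the numerator and the denominator have the form $\frac1n\sum_jh_{y_j}(f(x_j))$, with $|h|,|h'|,|h''|\le C(1+|t|)$. Instance $n$ contributes $\tilde O(1/n)$. Expand the other terms around $\check f$. The linear part is $\langle A,\Delta\rangle$ with $\|A\|\le C$ by (F2), and the remainder is at most $C\max_{j<n}|X_j\Delta|^2$. Lemma 6 proves the claim.

**Step 3: localization.** Fix a class $y$ and put
$$D_y(f,t)=-\mathbb E[r_y(yf)\,y(f-t)\mid y].$$
Let $\chi_0$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and be linear in between. For a constant $c_0$ chosen below, define
$$\chi(f,t)=\chi_0\Big(\frac{D_y(f,t)}{c_0d/n}\Big)\,\chi_0\Big(\frac{\|f\|^2}{R^2}\Big).$$
Let $\hat\chi=\chi(\hat f,\hat t)$ if the sample is regular and $\hat f$ exists, and $\hat\chi=0$ otherwise. Define $\check\chi$ likewise from the first $n-1$ instances.

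By (F1), $D_y$ has bounded first and second derivatives on bounded sets, uniformly in $d$. Lemma 6 and Step 2 then show that $D_y$ and $\|f\|^2$ change by $\tilde O(1/n)$ when instance $n$ is removed. Thus $\hat\chi-\check\chi=\tilde O(1/d)$ w.o.p.

On the event $\{y_n=y,\ \check\chi>0\}$, put
$$u=y\check f(x_n),\qquad\lambda_y=\operatorname{tr}\big(\check H^{-1}\mathbb E[xx^\top\mid y]\big),\qquad z=u+\lambda_yr_y(z).$$
By (4), $cd/n\le\lambda_y\le Cd/n$. By (F4), the conditional standard deviation of $x_n^\top\check H^{-1}x_n$ is $\tilde O(\sqrt d/n)$. The map $z\mapsto z-\lambda_yr_y(z)$ has slope at least one, so Lemma 6 gives $|z_n-z|=\tilde O(\sqrt d/n)$ in mean.

The variable $\hat\chi$ is symmetric in the instances. Therefore (5) implies
$$0=\mathbb E\big[\hat\chi\,\mathbf 1_{y_n=y}\,r_y(z_n)(z_n-y\hat t)\big]=\mathbb E\big[\check\chi\,\mathbf 1_{y_n=y}\,r_y(z)(z-y\check t)\big]+\tilde O\Big(\frac1d+\frac{\sqrt d}n\Big).\tag{6}$$
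Here all margins are $\tilde O(1)$ w.o.p. The exceptional event is negligible, because the integrands are at most $C(1+|x_n|)$.

**Step 4: conclusion.** Condition on the first $n-1$ instances and on $y_n=y$. Then $u-y\check t$ is log-concave. Apply Proposition 1 with the slope $r_y(\cdot+y\check t)$. When $\check\chi>0$, the conditional mean of $r_y(z)(z-y\check t)$ is at least
$$\frac{\lambda_y}2\,\mathbb E\,r_y(z)^2-D_y(\check f,\check t)^+\ge(c_1-2c_0)\frac dn .$$
The constant $c_1>0$ does not depend on $c_0$, since $|z|\le C$ with conditional probability at least $1/2$.

Choose $c_0=c_1/4$. Then (6) bounds $\mathbb E\check\chi$, and hence $\mathbb E\hat\chi$, by $\tilde O(n/d^2+d^{-1/2})$. So, with the stated probability, $\|\hat f\|\le R$ implies $D_y(\hat f,\hat t)\ge c_0d/n$ for both classes. Averaging over $y$ bounds $D(\hat f,\hat t)$, and (2) bounds the calibration error.

Without an intercept, apply the same proof to the single class $(y_ix_i,+1)$ with $\hat t=\check t=0$. Then (5) is stationarity in the direction $\hat f$. ∎

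### A.4 Miscalibration of non-convex losses

**Proof of Theorem 3.** Put $a_y(t)=r_y(yt)$. For weights $\lambda_\pm>0$, define
$$\Gamma(f,\lambda,t_0)=\mathbb E\big[\lambda_y\big(a_y(f)^2+(f-t_0)a_y(f)a_y'(f)\big)\big].$$

**Step 1: if $f$ is log-concave given $y$ and $\operatorname{Cal}(f)=0$, then $\Gamma>0$ for some pivot.** Let $\rho_y$ be the law of $f$ in class $y$, multiplied by $\mathbb P(y)$. Calibration means that $a_+\rho_+=a_-\rho_-$. Hence the two laws either sit at the same point or have densities on the same interval $I$. In the first case, take that point as the pivot.

In the second case, write $m=a_y\rho_y$ and $h=\lambda_+/\rho_++\lambda_-/\rho_-$. The function $h$ is convex on the interior of $I$ and tends to infinity at any infinite end. So there is $t_0\in\bar I$ with $(t-t_0)h'(t)\ge0$ almost everywhere. Integration by parts gives
$$2\Gamma=\sum_y\lambda_y\int_I\rho_y\Big(a_y^2+\big((t-t_0)a_y^2\big)'\Big)\ \ge\ \sum_y\lambda_y\int_I\rho_ya_y^2+\int_I(t-t_0)\,m^2h'>0 .$$
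The boundary terms that we dropped are nonnegative because $t_0\in\bar I$.

**Step 2: compactness.** Let $e(f)=\sup_\phi|\mathbb E[y\,a_y(f)\phi(f)]|$, where $\phi$ ranges over $1$-Lipschitz functions bounded by one. We have $\mathbb E[y\,a_y(f)\mid f]=\omega(\eta-\psi)$. Hence $e(f)\le C\operatorname{Cal}(f)$, and $e(f)=0$ only if $\operatorname{Cal}(f)=0$.

Consider class proportions at least $\varepsilon$, log-concave score laws with second moments at most $C$, and weights in $[c,C]$. These form a compact set under weak convergence, on which $e$ and $\Gamma$ are continuous. By Step 1, finitely many open sets of the form $\{\Gamma(\cdot,\cdot,t_0)>c\}$ cover $\{e=0\}$. So there is a constant $c_2>0$ such that at every point of the set,
$$e(f)\ge c_2\qquad\text{or}\qquad\Gamma(f,\lambda,t_0)\ge c_2\ \text{ for some }|t_0|\le C.\tag{7}$$
We will apply (7) to $f^*$ and $\lambda^*_y=\frac1d\operatorname{tr}(H_*^{-1}\mathbb E[xx^\top\mid y])$, where $H_*=\nabla^2L(f^*)$.

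**Step 3: local convexity.** Suppose that $\|f-f^*\|\le\delta$. By (F2), at most $C\delta n$ indices have $|f(x_i)-f^*(x_i)|>\sqrt\delta$. Apply (F2) to these indices and (F3) at $f^*$. W.o.p., uniformly over the ball,
$$\|\nabla^2F(f)/n-H_*\|\le C\big(\sqrt\delta+\delta\log^2(1/\delta)+\sqrt{\kappa_0}\big).$$
Bernstein's inequality and a net argument give $\|\nabla F(f^*)\|\le C\sqrt{nd}$ w.o.p. Both bounds also hold for $\check F$.

Choose $\delta$ small and then $\kappa_0$ small. Both risks are then $cn$-strongly convex on the ball, and their unique stationary points there lie within $\delta/2$ of $f^*$. The proof of Lemma 6 uses convexity only near the minimizers, so the lemma applies to these points.

**Step 4: conclusion.** In the first case of (7), $e(\hat f)\ge c_2-C\delta\ge c_2/2$, and so $\operatorname{Cal}(\hat f)\ge c$.

In the second case, repeat the derivation of (6) with the fixed pivot $t_0$ and the cutoff $\chi_0\big(D(f,t_0)/(c_0d/n)\big)$. Include the events of Step 3 in the definition of regularity. In place of (5), use the identity $\sum_ir_i(z_i-y_it_0)=0$ over both classes. For small $\kappa_0$, the map $z\mapsto z-\lambda_yr_y(z)$ has slope at least $1/2$, so the error term is unchanged.

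We have $z=u+\lambda_yr_y(u)+O(\lambda_y^2)$. By Taylor's formula, conditionally on the first $n-1$ instances,
$$\mathbb E[r_y(z)(z-yt_0)]=-D(\check f,t_0)+\frac dn\,\Gamma\Big(\check f,\frac nd\lambda,t_0\Big)+O\Big(\frac{d^2}{n^2}\Big).$$
By Step 3, $(\check f,\frac nd\lambda)$ can be made as close to $(f^*,\lambda^*)$ as we wish. The right side is then at least $(c_2/2-2c_0)d/n$ when $\check\chi>0$.

With $c_0=c_2/8$, we conclude as before that $D(\hat f,t_0)\ge c_0d/n$ with the stated probability, and (2) applies. If $\operatorname{Cal}(f^*)=0$, only the second case can occur. ∎

### A.5 Overconfidence of multiclass cross-entropy

**Proof of Theorem 4.** All matrices act on $E$. Let $J(z)$ be the Jacobian of the softmax.

**Step 1: limit equations.** Let $\Theta=(M,S,\Lambda)$ with $S=BB^\top\succeq0$ and $\Lambda\succ0$. Define $z$ and $r$ by
$$z=Ms+Bg+\Lambda r,\qquad r=e_y-p(z).$$
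The solution is unique because $z\mapsto\Lambda^{-1}z+p(z)$ is strongly monotone. Consider the continuous map
$$\Psi(\Theta)=\Big(\mathbb E[rs^\top],\ \ \mathbb E[rz^\top],\ \ \mathbb E[(\Lambda^{-1}+J(z))^{-1}J(z)]-\kappa I\Big).$$

Let $\hat\Theta=(M,VV^\top,\hat\Lambda)$, where $\hat\Lambda$ is the partial trace of $\hat H^{-1}$ over the feature index. Define $\check\Theta$ likewise. By (4), on regular samples with bounded minimizers, both lie in a compact subset of the domain of $\Psi$. We work on this event.

Lemma 6 and (F2) give $\hat H=\check H+X_n^\top J(z_n)X_n+\tilde O(\sqrt n)$ in operator norm. The middle term has bounded rank, so $\hat\Theta-\check\Theta\to0$ in probability. Concentration of Gaussian quadratic forms gives $X_n\check H^{-1}X_n^\top-\check\Lambda\to0$. By the Woodbury formula,
$$X_n\hat H^{-1}X_n^\top-(\check\Lambda^{-1}+J(z_n))^{-1}\to0 .$$
Conditionally on the first $n-1$ instances, the logits $X_n\check W$ have the form $Ms+Bg$ with the parameters $\check\Theta$. By Lemma 6, $z_n$ differs by $o_{\mathbb P}(1)$ from the corresponding $z$.

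Stationarity and the partial trace of $\hat H^{-1}\hat H=I$ give the exact identities
$$\sum_ir_is_i^\top=0,\qquad\sum_ir_iz_i^\top=0,\qquad\sum_iX_i\hat H^{-1}X_i^\top J(z_i)=dI .$$
Let $\phi$ be continuous with compact support, and set it to zero on irregular samples or when no minimizer exists. Multiply the identities by $\phi(\hat\Theta)/n$ and use exchangeability. The summands then have bounded second moments, so $\mathbb E[\phi(\check\Theta)\Psi(\check\Theta)]\to0$.

Now take $\phi$ to be a cutoff function times a coordinate of $\Psi$. This shows that, on the event $\|\hat W\|\le1/\delta$, the triple $\hat\Theta$ approaches the set $\{\Psi=0\}$ in probability. If that set is empty, the first alternative of the theorem holds, and any $\alpha>1$ and $\tau>0$ will do.

**Step 2: uniqueness and symmetry.** Let $\Psi(\Theta)=0$. Gaussian integration by parts and the third equation give $\Lambda\mathbb E[rg^\top]=-\kappa B$. The first two equations then give $\Lambda\mathbb E[rr^\top]\Lambda=\kappa S$.

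For $a\in E\setminus\{0\}$, we have $a\cdot r>0$ whenever $y$ maximizes $a_y$. So $\mathbb E[rr^\top]\succ0$, and $B$ is invertible. Put $\zeta=-B^{-1}\Lambda r$. Then
$$z=Ms+B(g-\zeta),\qquad\mathbb E[\zeta g^\top]=\mathbb E[\zeta\zeta^\top]=\kappa I .$$

Take two zeros of $\Psi$, built from the same $(s,y,g)$. By the polar decomposition, we can choose the square root $B_2$ so that $N=B_1^\top(\Lambda_1^{-1}+\Lambda_2^{-1})B_2$ is symmetric positive definite. Then
$$\mathbb E\langle r_1-r_2,z_1-z_2\rangle=\operatorname{tr}\big(N(\kappa I-\mathbb E\zeta_2\zeta_1^\top)\big)=\tfrac12\,\mathbb E\big[(\zeta_1-\zeta_2)^\top N(\zeta_1-\zeta_2)\big]\ge0 .$$
The left side equals $-\mathbb E\langle p(z_1)-p(z_2),z_1-z_2\rangle$. Since the softmax is strictly monotone on $E$, we get $z_1=z_2$. The moments $\mathbb E[zs^\top]$ and $\mathbb E[zg^\top]$ determine $M$ and $B$, and then $\Lambda$ is determined too.

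The zero is therefore unique, and so it commutes with all permutations of the classes. Hence $M=\alpha I$, $S=\tau^2I$ and $\Lambda=\lambda I$, with $\tau,\lambda>0$.

**Step 3: a reflection principle.** This step is in the spirit of [14]. Let $v^*$ denote $v$ with its first two coordinates exchanged. Parametrize each line in the direction $e_1-e_2$ by $t=v_1-v_2$.

Call a function $h\ge0$ on $E$ *tilted* if, on every such line, $h(t)\le h(t')$ whenever $t<t'$ and $t+t'\le0$. Call it *strictly tilted* if the inequality is always strict. A nonnegative function that is nonincreasing in $|t|$, multiplied by one that is nondecreasing in $t$, is tilted.

Convolution with the isotropic Gaussian density $\varphi_\tau$ preserves both properties. Smoothing across the lines only averages them. Along a line, with $m=(t+t')/2$, $l=(t'-t)/2$ and a one-dimensional Gaussian density $\varphi$,
$$(h*\varphi)(t')-(h*\varphi)(t)=\int_0^\infty[h(m+x)-h(m-x)]\,[\varphi(l-x)-\varphi(l+x)]\,dx .$$
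The first bracket is nonnegative, and positive in the strict case. The second is positive.

Let $\bar e_j$ be the projection of $e_j$ onto $E$, and put $v=\alpha s+\tau g+\lambda\bar e_y$. Then $v=z+\lambda(p(z)-\mathbf 1/K)$. Thus $z$ and $P(v)=p(z)$ are permutation-equivariant functions of $v$, and $v_1>v_2$ implies $0<z_1-z_2<v_1-v_2$. Moreover,
$$\log P_j+\lambda P_j=v_j-G(v)\qquad\text{for all }j,$$
where $G$ is a symmetric function. Differentiating along a line, with $w_j=P_j/(1+\lambda P_j)$, gives
$$G'=\frac{w_1-w_2}{2\sum_jw_j},\qquad P_2'=-w_2\big(\tfrac12+G'\big)<0 .$$
So $G$ is even in $t$ and nondecreasing in $|t|$. It follows that $h_0(v)=e^{-v_2}P_2(v)=e^{-G-\lambda P_2}$ is strictly tilted.

**Step 4: $\alpha>1$.** Suppose that $\alpha\le1$. We contradict either $\mathbb E\langle r,s\rangle=0$ or $\mathbb E\langle r,z\rangle=0$.

*Case 1: $\alpha\le0$, or $\tau^2\ge\lambda$.* Let $Q(u)=\mathbb EP_2(u+\tau g+\lambda\bar e_1)$. Since $\langle r,s\rangle=\sum_jP_j(v)(s_y-s_j)$, symmetry gives
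$$\mathbb E\langle r,s\rangle=\binom K2\,\mathbb E\big[(s_1-s_2)\big(p_1(s)Q(\alpha s)-p_2(s)Q(\alpha s^*)\big)\big].$$
This is positive if $Q(\alpha s^*)<e^{s_1-s_2}Q(\alpha s)$ whenever $s_1>s_2$. For $\alpha\le0$, that inequality follows from $P_2'<0$.

For $0<\alpha\le1$, completing the square gives
$$Q(u)\propto e^{u_2}\,(h_0*\varphi_\tau)(u+\lambda\bar e_1+\tau^2\bar e_2).$$
At $u=\alpha s^*$ and $u=\alpha s$, the arguments lie on one line, with $t<t'$ and $t+t'=2(\lambda-\tau^2)\le0$. Hence $Q(\alpha s^*)<e^{\alpha(s_1-s_2)}Q(\alpha s)$, which suffices.

*Case 2: $0<\alpha\le1$ and $\tau^2<\lambda$.* The function $h_1(a)=e^{(1/\alpha-1)a_1}b(a/\alpha)$ is tilted, because $b$ is symmetric and log-concave. Let $q_j$ be the density of $v$ in class $j$. Completing the square gives
$$q_1(v)\propto e^{v_1}\,(h_1*\varphi_\tau)\big(v-(\lambda-\tau^2)\bar e_1\big),\qquad q_2(v)=q_1(v^*).$$
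For $v_1>v_2$, Step 3 therefore yields $q_1/q_2\ge e^{v_1-v_2}>P_1/P_2$. It follows that
$$\mathbb E\langle r,z\rangle=\frac1K\binom K2\int(z_1-z_2)(q_1P_2-q_2P_1)\,dv>0 .$$

**Step 5: the test odds.** The density of $u$ in class $1$ is proportional to the convolution of $\varphi_\tau$ with the tilted function $e^{a_1/\alpha}b(a/\alpha)$. This gives the lower bound in (3).

The same density is proportional to $e^{u_1/\alpha}\tilde b(u+\tau^2\bar e_1/\alpha)$, where $\tilde b=b(\cdot/\alpha)*\varphi_\tau$ is symmetric and log-concave. For $u_1>u_2$, we have $\tilde b(u+\tau^2\bar e_1/\alpha)\le\tilde b(u^*+\tau^2\bar e_1/\alpha)$, because the first point has the larger $|t|$. This gives the upper bound.

For Gaussian $b$, we have $u\mid y\sim N\big(\alpha\nu^2\bar e_y,(\alpha^2\nu^2+\tau^2)I\big)$, and Bayes' rule gives the temperature. ∎

### A.6 Calibration with the focal loss

**Proof of Theorem 5.** Normalize $\Sigma=I$ and put $\xi_i=y_ix_i\sim N(\mu,I)$. For $w\ne0$, Bayes' rule gives
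$$\mathbb P(y=1\mid w\cdot x)=\sigma(\beta(w)\,w\cdot x),\qquad\beta(w)=2\,w\cdot\mu/|w|^2 .$$
For cross-entropy, $D(w,0)$ has the sign of $1-\beta(w)$ by (1). So Theorem 2 gives $\beta<1$ at $\gamma=0$, which is statement 1. We now look for a stationary point with $\beta=1$.

**Step 1: bounds on stationary points.** The slope of the focal loss is
$$r_\gamma(z)=\sigma(-z)^{\gamma+1}(1+\gamma a(z)),\qquad a(z)=e^z\log(1+e^{-z}).$$
The inequalities $1-p\le\log(1/p)\le(1-p)/\sqrt p$ give $\sigma\le a\le\sqrt\sigma$. Hence $a'=a-\sigma\in[0,1/4]$.

Let $\tilde r_\gamma(t)=r_\gamma(z)/r_\gamma(0)$ with $z=2t/(\gamma+1)$. We need three properties.

- For $t\ge0$, we have $\tilde r_\gamma(t)\le2e^{-t}$, since $2\sigma(-z)\le e^{-z/2}$.
- For $t\le0$, we have $\tilde r_\gamma(t)\ge c$ uniformly in $\gamma$. Use $a(z)\ge a(-1)$ when $z\ge-1$, and $(2\sigma(1))^{\gamma+1}\ge c(1+\gamma)$ when $z<-1$.
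- As $\gamma\to\infty$, $\tilde r_\gamma(t)\to e^{-t}$ locally uniformly.

Put $\tilde w=(\gamma+1)w/2$. Up to a positive factor, $w\cdot\nabla F_\gamma(w)$ is at least $c\sum_i(\tilde w\cdot\xi_i)^--Cn$. For a non-separable sample, this is positive once $|\tilde w|$ exceeds a bound that does not depend on $\gamma$. Consequently, as $\gamma\to\infty$, all rescaled stationary points converge to the unique minimizer $w_e$ of $\sum_ie^{-w\cdot\xi_i}$.

**Step 2: $w_e\cdot\mu>0$.** Write $\xi_i=(\xi_{i1},g_i)$, with the first coordinate along $\mu$. Minimize the exponential loss over the other coordinates only. The resulting losses $m_i>0$ satisfy $\sum_im_ig_i=0$ and are independent of the $\xi_{i1}$.

With probability tending to one, $|g_i|^2\ge d/2$ and $|g_i\cdot g_j|\le\sqrt d\log n$ for all $i\ne j$. Taking the inner product of $\sum_jm_jg_j=0$ with $g_i$ gives $\|m\|_\infty\le2d^{-1/2}\log n\,\|m\|_1$. Hence $\|m\|_2=o(\|m\|_1)$.

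Therefore $\sum_im_i\xi_{i1}\sim N(|\mu|\|m\|_1,\|m\|_2^2)$ is positive with probability tending to one. This sum is minus the derivative of the loss in the first coordinate, so convexity gives $w_e\cdot\mu>0$. By Step 1, for some large $\gamma_1$, every stationary point has $\beta>1$.

**Step 3: continuation.** Browder's theorem [6] concerns a continuous family of self-maps of a compact convex set, indexed by a closed interval. It states that there is a connected set of fixed points meeting both ends of the interval.

Apply it for $\gamma\in[0,\gamma_1]$ to the projection of $w-\nabla F_\gamma(w)$ onto a large ball. By Step 1, the fixed points are exactly the stationary points. They are nonzero, because $\sum_i\xi_i\ne0$ almost surely. On the connected set, $\beta$ is continuous, below one at $\gamma=0$, and above one at $\gamma=\gamma_1$. This proves statement 2.

**Step 4: global minimizers.** Let $d\le\kappa_0n$. For a fixed Lipschitz function $\phi$, symmetrization, contraction and Gaussian concentration give, with probability tending to one,
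$$\sup_{|w|\le R}\Big|\frac1n\sum_i\phi(w\cdot\xi_i)-\mathbb E\phi(w\cdot\xi)\Big|\le C_\phi R\sqrt{\kappa_0}.\tag{8}$$
Taking $\phi(t)=t^-$ gives $\sum_i(w\cdot\xi_i)^-\ge cn|w|$ for small $\kappa_0$. By Step 1, a global minimizer exists and all stationary points lie in a ball of constant radius $R$.

The formula
$$r_\gamma'(z)=-(\gamma+1)\sigma(z)r_\gamma(z)+\gamma\,\sigma(-z)^{\gamma+1}a'(z)$$
shows that $r_\gamma'\to r_0'$ uniformly as $\gamma\to0$. By (4) and (F2), there is a constant $\gamma_0>0$ such that $F_\gamma$ is strongly convex on the ball for all $\gamma\le\gamma_0$. For these $\gamma$, the stationary point is unique, is the global minimizer, and depends continuously on $\gamma$. Its norm is at least $c$, since $|\nabla F_\gamma(0)|\ge cn$ and $\|\nabla^2F_\gamma\|\le Cn$.

It remains to show that $\beta>1$ at $\gamma_0$. From $a'\le1/4$, we get $r_{\gamma_0}(-t)/r_{\gamma_0}(t)\ge e^{(1+\gamma_0/2)t}$ for $t>0$. So $\psi(t)>\sigma(t)$ for $t>0$, which is the confidence-raising property of [8, 16].

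If $\beta(w)\le1$ and $c\le|w|\le R$, then (1) gives, with $f=w\cdot x$,
$$D(w,0)\ge\mathbb E\big[\omega(f)\,f\,(\psi(f)-\sigma(f))\big]\ge c' .$$
Here $c'>0$ by compactness, since the middle expression depends only on $w\cdot\mu$ and $|w|$. At a stationary point, however, (8) with $\phi(t)=t\,r_{\gamma_0}(t)$ gives $|D(w,0)|\le C\sqrt{\kappa_0}$.

For small $\kappa_0$, we therefore have $\beta>1$ at $\gamma_0$. The intermediate value theorem proves statement 3. ∎
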